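# The lowest possible prediction loss for ultrahigh-dimensional regression with locally dependent predictors and missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** A model-averaging method is called asymptotically optimal if it matches the best weights for its own candidate models. This article determines the lowest prediction loss among *all* procedures. The regression model and the missingness mechanism are arbitrary, apart from mild moment bounds. We assume that $\log p\gg(\log n)^2$, that the $p$ predictors are identically distributed and locally dependent, and that at most $n^{O(1)}$ of them, at random positions, are active.

Let $I(A)$ be the mutual information between a set $A$ of active predictors and the possibly missing response, and let $A^*$ maximize $nI(A)-|A|\log p$. Up to an arbitrarily small relative change of $n$, no procedure beats the true regression function on $A^*$, even if it knows the model. One model selected by penalized likelihood attains this loss up to an explicit remainder. Attainment needs a short description of the model, light tails, and ignorable missingness given each superset of $A^*$.

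For independent predictors, we also obtain lower bounds for marginal screening, for stepwise searches that add $r$ predictors at a time, and for sums of fits to $r$ predictors with polynomially bounded norm. The stepwise bound is attained with $p^{r+o(1)}$ likelihood evaluations when few predictors are learnable.

*Key words and phrases:* High-dimensional data; Missing responses; Model averaging; Model selection; Mutual information; Screening.

## 1. Introduction

A prediction can be based on one selected model or on an average of several. The usual justification for averaging is that its weights are asymptotically as good as the best infeasible weights; see Hansen (2007), Hansen and Racine (2012) and Peng, Li and Yang (2025). Peng and Yang (2022) and Cui and Yang (2026) compared the oracle risks of averaging and selection.

For ultrahigh-dimensional data, Ando and Li (2014) screened the predictors marginally and averaged fits to groups of the survivors. Xie, Yan and Tang (2021) developed this approach for responses missing at random, and proved the optimality of their weights. Such theorems compare a procedure with other averages of the same candidates. They do not say how small the loss can be, or whether averaging is needed to reach it.

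Partial answers exist for particular models. Verzelen (2012) gave minimax rates for Gaussian linear regression. Reeves, Xu and Zadik (2020) found an all-or-nothing transition for equal coefficients. Luneau, Barbier and Macris (2020) obtained the Bayes estimation error in generalized linear models with Gaussian predictors, a known finitely supported prior and more than $p^{8/9}$ active predictors, and conjectured the corresponding prediction error. For general known models, Scarlett and Cevher (2017) bounded the sample sizes needed for exact and partial support recovery. We know of no formula for the optimal prediction loss in a general regression model.

This paper gives such a formula in ultrahigh dimension, for locally dependent predictors with randomly placed active ones.

- **A limit for all procedures (Theorem 1).** The data carry asymptotically no trace of the active predictors outside a set defined by $I$. The resulting lower bound has relative error $o_p(1)$, so it remains informative when the loss tends to zero.
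- **Attainment by one model (Theorem 2).** Under description, tail and ignorability conditions, one selected model reaches the limit up to a remainder. When the remainder is negligible, no form of averaging can save a fixed fraction of the sample.
- **The price of a restricted search (Theorems 3 and 4).** For independent predictors, the same function $I$ gives limits for marginal screening and for stepwise searches of each order $r$.

Several ingredients have precedents. A maximizer of information minus cost appears as the decodable set in interference channels (Motahari and Khandani, 2011; Bandemer, El Gamal and Kim, 2015), and in the onion decomposition of planted subgraphs (Lee et al., 2025). The lower bounds use conditional second moments, as in Reeves, Xu and Zadik (2020) and, for low-degree statistics, Bandeira et al. (2022). The criterion combines the penalty of Foster and George (1994) and Chen and Chen (2008) with the code lengths of Barron and Cover (1991). Its analysis uses fractional likelihood moments, as in Zhang (2006).

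Section 2 describes the setting and the procedures, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses the limitations. All proofs are in the Appendix.

## 2. Method

We observe $(X_i,O_i)$, $i=1,\dots,n$. Here $X_i=(X_{i1},\dots,X_{ip})$ are independent copies of a vector $X$, $O_i=(\delta_i,\delta_iY_i)$, and $\delta_i$ indicates that $Y_i$ is observed. Every coordinate of $X$ has law $\nu$ on a standard Borel space.

The active positions $J=(J_1,\dots,J_s)$ form a uniformly random tuple of distinct indices, independent of the predictors. Put $Z_i=(X_{iJ_1},\dots,X_{iJ_s})$. Given $J$ and the predictors, the pairs $(Y_i,\delta_i)$ are drawn independently from a conditional law given $Z_i$, which we call the *model*. Covariates of the propensity score $\pi(Z)=\Pr(\delta=1\mid Z)$ thus count as active. Everything may depend on $n$.

Population quantities are computed with $Z\sim\nu^s$. For disjoint $A,B\subset\{1,\dots,s\}$, let $f_A(o\mid z_A)$ be the density of $O$ given $Z_A$ with respect to a probability measure $q$, and let $f=f_{\{1,\dots,s\}}$. Define
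$$\mu=E(Y\mid Z),\qquad \mu_A=E(Y\mid Z_A),\qquad V(A)=E(\mu-\mu_A)^2,$$
$$I(A)=I(O;Z_A),\qquad I(B\mid A)=I(A\cup B)-I(A).$$
The loss of a fitted function $\hat\mu$ is its error at a new observation,
$$L(\hat\mu)=\int\{\hat\mu(x)-\mu(x_J)\}^2\,dP_X(x).$$

For $1\le r\le\infty$, call $A$ *$(r,\lambda)$-closed* if
$$nI(B\mid A)\le\lambda|B|\quad\text{for all }B\subset A^c\text{ with }|B|\le r.\tag{2.1}$$
By Lemma 1 in the Appendix, there is a smallest such set $A_r(\lambda)$, and
$$A_\infty(\lambda)\text{ is the smallest maximizer of }nI(A)-\lambda|A|.\tag{2.2}$$
Let $A_0(\lambda)=\{j:nI(\{j\})>\lambda\}$. Then $A_0(\lambda)\subset A_1(\lambda)\subset\cdots\subset A_\infty(\lambda)$. Fix an arbitrarily small $\epsilon\in(0,1/4]$, and write
$$A_r^+=A_r((1-\epsilon)\log p),\qquad A_r^-=A_r((1+\epsilon)\log p),\qquad A^\pm=A_\infty^\pm .$$
Note that $A_r^-\subset A_r^+$.

**(1) The first step: select one model**

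Let $\mathcal G$ be a countable dictionary of conditional densities $g(o\mid z_1,\dots,z_m)$, where $m\ge0$ may depend on $g$. Give them code lengths $\ell(g)$ with $\sum_g e^{-\ell(g)}\le1$. For a tuple $K$ of $m$ distinct indices, define
$$\mathrm{IC}(g,K)=\sum_{i=1}^n\log g(O_i\mid X_{iK})-\lambda_n|K|-2\ell(g),\qquad\lambda_n=(1+\epsilon/2)\log p.\tag{2.3}$$
Let $(\hat g,\hat K)$ maximize (2.3) to within $1$.

There is also a *stepwise version of order $r$*. For a set $R$ of indices, let $\mathrm{IC}(R)$ be the maximum of (2.3) over the orderings $K$ of $R$ and over $g$ with $\ell(g)\le\tau_n(|R|+1)$. Here $\tau_n$ is given in Assumption 3 below. Start from $R=\emptyset$, repeatedly add the set of at most $r$ indices that raises $\mathrm{IC}(R)$ most, and stop when none raises it. Let $(\hat g,\hat K)$ attain the final value.

**(2) The second step: predict**

Fix a small $b>0$, and let $[y]$ be $y$ truncated to $[-n^b,n^b]$. The prediction $\hat\mu(x)$ is the mean of $[Y]$ given $\delta=1$ under $\hat g(\cdot\mid x_{\hat K})$. It is zero if that density gives no mass to $\delta=1$.

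We compare this method with all procedures, and with three restricted classes. Column $j$ means $(X_{1j},\dots,X_{nj})$, and $a$ is any fixed constant.

- A *marginal screening procedure* scores every column by the same rule, using that column and the $O_i$. It retains at most $n^a$ columns with the highest scores.
- A *search of order $r$* runs for at most $n^a$ rounds. In each round, it scores every tuple of at most $r$ new columns by the same rule and retains the best tuple. The rule uses the values of those columns, the $O_i$ and the columns retained earlier.
- A *sum of order $r$* has the form $\sum_{|K|\le r}\tilde\mu_K$, where $\tilde\mu_K$ is computed from the $O_i$ and the columns in $K$.

In the first two classes, scores may be independently randomized and ties are broken at random. The output is any function of the retained predictors, fitted in any way from all the data.

The first class contains the procedures of Ando and Li (2014) and Xie, Yan and Tang (2021), whatever weights they use. The second contains iterated screening (Fan and Lv, 2008) and forward regression. The third contains averages over all models of size $r$ whose weights are computed model by model and need not sum to one. It corresponds to the low coordinate degree of Kunisky (2024).

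## 3. Asymptotic properties

Below, $C$ denotes constants that do not depend on $n$. We use the following conditions.

**Assumption 1.** There is a graph on $\{1,\dots,p\}$ whose closed neighborhoods have at most $D$ vertices, such that $X_K$ and $X_{K'}$ are independent whenever $K$ and $K'$ are disjoint and not joined by an edge.

**Assumption 2.** $(\log n)^2=o(\log p)$, $EY^2<\infty$, and $s$, $D$ and $Ef(O\mid Z)$ are at most $n^a$.

**Assumption 3.** There is a sequence $\tau_n$ with $(\log n)^2\le\tau_n=o(\log p)$ such that each $B\subset\{1,\dots,s\}$ has a $g_B\in\mathcal G$ with $|B|$ arguments and
$$\ell(g_B)+n\log E\{f_B(O\mid Z_B)/g_B(O\mid Z_B)\}\le\tau_n(|B|+1).$$

**Assumption 4.** $Y\perp\delta\mid Z_B$ for every $B\supset A^-$. Each moment of $Y$ and of $1/\pi(Z)$ is bounded in $n$.

Assumption 1 allows block and banded dependence of any strength, and $D=1$ means independence. If $D=1$ and a procedure treats the labels of the predictors symmetrically, the law of its loss does not depend on $J$. The loss bounds then hold for each fixed $J$.

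Assumption 2 imposes no link function, smoothness or minimum signal. Its bound on $Ef$ holds for every mechanism of missingness if $EY^2$ and the density of $Y$ given $Z$ are polynomially bounded in $n$. To see this, let $q$ mix a point mass at the missing value with a Cauchy law.

Assumption 3 always holds if the model is known: take $g_B=f_B$ and $\ell(g_B)=(|B|+1)\log(2s)$. It also holds for an unknown member of any class covered by $e^\tau$ models within Rényi divergence $\tau/n$ of order two, where $\tau=o(\log p)$. One takes all marginals of the covering models, since marginalizing cannot increase the divergence.

The first part of Assumption 4 holds under missingness at random if every predictor that affects both $Y$ and $\delta$ lies in $A^-$.

Let $P$ be the law described in Section 2. Let $Q_A$ be the law obtained by drawing $O_i$ from $f_A(\cdot\mid Z_{iA})$ instead, so that the predictors outside $A$ become inactive.

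**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $A$ be $(\infty,(1-\epsilon)\log p)$-closed, for example $A=A^+$.*

*(i) The total variation distance between the laws of $(J_A,\text{data})$ under $P$ and $Q_A$ tends to zero.*

*(ii) Every procedure $\tilde\mu$, even one that knows the model, $P_X$ and $J_A$, satisfies*
$$L(\tilde\mu)\ge\{1-o_p(1)\}V(A).\tag{3.1}$$

Theorem 1 covers Bayesian model averaging with the correct prior. The predictors outside $A^+$ may carry most of the signal, but no way of spreading weight over candidate models recovers a fixed fraction of their contribution.

For the upper bound, write
$$h^2(g,K;B)=\iint\{g(o\mid x_K)^{1/2}-f_B(o\mid x_{J_B})^{1/2}\}^2\,dq(o)\,dP_X(x).$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $\rho_n=\tau_n(|A^+|+1)/n$. With probability tending to one, $h^2(\hat g,\hat K;B)\le C\rho_n$ for some $B\supset A^-$. If Assumption 4 also holds, then with probability tending to one,*
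$$L(\hat\mu)^{1/2}\le V(A^-)^{1/2}+Cn^{2b}\rho_n^{1/2}.\tag{3.2}$$

The remainder charges $\tau_n$ for each predictor, in place of the usual $\log p$. Jensen's inequality gives $I(A)\le a\log n$, so $|A^+|=O(n\log n/\log p)$ by (2.2). Hence the remainder tends to zero whenever $n^v\le\log p\le n$, $\tau_n=n^{o(1)}$ and $4b<v$.

**Corollary 1.** *Suppose that Assumptions 1–4 hold and $n^{4b}\rho_n=o\{V(A^-)\}$. For every procedure $\tilde\mu$ computed from $\lfloor(1-2\epsilon)n\rfloor$ observations, even one that knows the model,*
$$L(\hat\mu)\le\{1+o_p(1)\}L(\tilde\mu).$$

Corollary 1 is an optimality statement at each individual model, with all procedures as competitors. We next consider the restricted classes.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $D=1$, and fix $r\ge1$.*

*(i) Every marginal screening procedure has $L\ge V(A_0^+)$ with probability tending to one.*

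*(ii) Every search of order $r$ has $L\ge V(A_r^+)$ with probability tending to one.*

*(iii) Let $A=A_r^+$. Let $\tilde\mu$ be a sum of order $r$ whose terms may also use $J_A$ and the columns in $J_A$. If $E_{Q_A}\int\tilde\mu^2\,dP_X\le n^a$, then*
$$L(\tilde\mu)^{1/2}\ge\{1-o_p(1)\}V(A)^{1/2}-O_p(p^{-\epsilon/5}).$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold with $D=1$, that $r\ge1$ is fixed, and that $\tau_n(|A_r^+|+1)=o(\log p)$. With probability tending to one, the stepwise version of order $r$ evaluates (2.3) at most $p^{r+o(1)}$ times and selects a set $J_B$ with $A_r^-\subset B\subset A_r^+$. If Assumption 4 holds with $A_r^-$ in place of $A^-$, then (3.2) holds with $A_r^\pm$ in place of $A^\pm$.*

Under these conditions, the sequence $V(A_1)\ge V(A_2)\ge\cdots\ge V(A_\infty)$, evaluated near $\lambda=\log p$, gives the trade-off between the order of a search and its loss.

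## 4. Examples

Throughout this section, the predictors are independent, $n^v\le\log p=o(n)$ and $4b<v$.

**Example 1 (linear regression with a logistic propensity score).** Let $\nu=N(0,1)$ and $Y=\beta^\top Z+\sigma e$, where $e\sim N(0,1)$, $\sigma>0$ is fixed and $\|\beta\|\le C$. Let the responses be missing at random. The propensity score is logistic, with fixed nonzero coefficients on a fixed finite set $U$, which may meet the support of $\beta$. Put $\alpha=\Pr(\delta=1)$.

Every $f_B$ arises from a model
$$Y=\beta_B^\top z+c_1w_1+\sigma e,\qquad \operatorname{logit}\pi=\gamma_0+\gamma_B^\top z+c_2w_1+c_3w_2,$$
with latent independent standard normal $w_1,w_2$. Let $\mathcal G$ consist of these models with all parameters on a sufficiently fine polynomial grid in $[-n,n]$. The code lengths are $O\{(|B|+1)\log n\}$. Rounding costs Rényi divergence $O(1/n)$ when $(Y,\delta,w_1,w_2)$ is observed, and hence also for $O$. Thus Assumption 3 holds with $\tau_n=(\log n)^2$, without knowledge of any parameter.

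For $j\in U$, the information $I(\{j\})\ge I(\delta;Z_j)$ is bounded away from zero. Hence $U\subset A_0^-$, and Assumption 4 holds. For $A\supset U$,
$$I(A)=\text{const}-\frac\alpha2\log\{\sigma^2+V(A)\},\qquad V(A)=\sum_{j\notin A}\beta_j^2 .$$
Order the coefficients outside $U$ by decreasing magnitude, and let $T_k$ be the sum of their squares after the first $k$. Then $V(A_\infty(\lambda))=T_k$ at the smallest global minimizer of
$$n\alpha\log(\sigma^2+T_k)+2k\lambda.\tag{4.1}$$
Likewise, $V(A_1(\lambda))=T_k$ at the first $k$ where (4.1) stops decreasing.

Suppose that $s=n$ and that the ordered coefficients are $j^{-\theta}$, with $\theta>1/2$. For $\lambda\asymp\log p$, both values of $k$ diverge. Comparing (4.1) at $k$ and $k\pm1$ then gives $k^{-2\theta}\sim2\sigma^2\lambda/(n\alpha)$. Since $T_k\asymp k\log p/n$, the remainder in (3.2) is negligible. Up to a factor $1+O(\epsilon)$, the lowest possible loss is therefore
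$$\frac1{2\theta-1}\left(\frac{2\sigma^2\log p}{n\alpha}\right)^{1-1/(2\theta)}.\tag{4.2}$$
If $v>1/(2\theta+1)$, Theorem 4 shows that a search of order one attains it.

If $\beta$ vanishes on $U$, then for $j\notin U$,
$$I(\{j\})=-\frac\alpha2\log\Big(1-\frac{\beta_j^2}{\sigma^2+\|\beta\|^2}\Big).$$
By Theorem 3(i), the loss of every method that screens marginally and then averages exceeds (4.2) by at least the factor
$$(1+\|\beta\|^2/\sigma^2)^{1-1/(2\theta)},$$
again up to $1+O(\epsilon)$. This holds even with the best infeasible weights.

**Example 2 (missing responses can lower the optimal loss).** Let $s=1$, let $\nu$ be uniform on $\{-1,1\}$, and let $Y=\beta Z+e$ with $e\sim N(0,1)$ and $\beta^2=\log p/n$. With complete data, $nI(\{1\})\le(\log p)/2$. Every procedure therefore has loss at least $\{1-o_p(1)\}\log p/n$.

Now delete responses at random with $\pi(Z)=1/2+Z/4$. Then $A^-=\{1\}$, and Theorem 2 gives the smaller loss $O_p\{n^{4b-1}(\log n)^2\}$. Wang and Li (2018) proposed borrowing information from the missingness indicators for screening; (2.2) measures its value for prediction.

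**Example 3 (missingness at random is not enough for adaptation).** Keep this $\nu$, and consider two models.

- In the first, $s=n$, $Y=\prod_jZ_j$ and $\pi(Z)=1/2+\frac14\prod_jZ_j$.
- In the second, $Y\in\{-1,1\}$, $\delta$ and $X$ are independent, with $\Pr(Y=1)=3/4$ and $\Pr(\delta=1)=1/2$.

Both have responses missing at random. In the first, $I$ vanishes on proper subsets and is at most $\log3$, so $A^+=\emptyset$ and the optimal loss is $1$. In the second, the optimal loss is $0$, and the law of the data is $Q_\emptyset$ of the first.

By Theorem 1(i), a procedure that is consistent in the second model converges to $1/2$ in both. Its loss in the first then tends to $5/4$. Thus ignorability given all predictors cannot replace the first part of Assumption 4.

## 5. Discussion

Under Assumptions 1 and 2, one set function determines which predictors can be used for prediction, whatever the form of the regression. Under the conditions of Corollary 1, averaging gives no first-order saving in sample size over one well-selected model. Marginal screening can cause a first-order loss that no choice of weights repairs.

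The results have several limits. Random placement and local dependence make the active predictors independent with high probability. Correlated active variables are therefore covered only when grouped into vector-valued predictors. Factor designs, dependence of infinite range and polynomial $p$ are not covered, and averaging may help there. We do not describe the loss within the $\epsilon$-window around a jump of $V(A_\infty(\lambda))$. Finally, Theorem 3 concerns the three stated classes, and is not a lower bound on the running time of all algorithms.

## Appendix

We use repeatedly that $n^Cp^{-c}\to0$ for fixed $C,c>0$. Norms and inner products of functions of $x$ are those of $L^2(P_X)$. Put
$$S(A)=\sum_i\log f_A(O_i\mid Z_{iA}),\qquad S(B\mid A)=S(A\cup B)-S(A).$$

### A.1 Three lemmas

**Lemma 1.** *If $A\subset A'$ and $B\cap A'=\emptyset$, then $I(B\mid A)\le I(B\mid A')$. A smallest $(r,\lambda)$-closed set exists, and (2.2) holds.*

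*Proof.* By independence, $I(B\mid A)=I(Z_B;O,Z_A)$, which increases with $A$.

Let $A'$ and $A''$ be closed, let $A=A'\cap A''$, and let $B\subset A^c$ have $|B|\le r$. Put $B_1=B\cap A'$, which is disjoint from $A''$, and $B_2=B\setminus A'$. Then
$$nI(B\mid A)=nI(B_1\mid A)+nI(B_2\mid A\cup B_1)\le nI(B_1\mid A'')+nI(B_2\mid A')\le\lambda|B|.$$
So intersections of closed sets are closed. The full set is closed, and hence a smallest one exists.

Any maximizer in (2.2) is $(\infty,\lambda)$-closed, so it contains $A_\infty(\lambda)$. By (2.1), its value is at most that of $A_\infty(\lambda)$. ∎

**Lemma 2.** *Suppose that Assumption 2 holds and that the $Z_i$ are independent with law $\nu^s$. For fixed $\eta\in(0,1)$, all disjoint $A,B$ and all $x\ge1$,*
$$\Pr\{|S(B\mid A)-nI(B\mid A)|>\eta nI(B\mid A)+Cx\log n\}\le2e^{-x}.$$

*Proof.* We compare variance with divergence, as in Wong and Shen (1995). Let $\iota=\log(f_{A\cup B}/f_A)$, $I=E\iota$ and $\psi(y)=e^{-y}-1+y\ge0$. Since $Ee^{-\iota}\le1$, we have $E\psi(\iota)\le I$. Jensen's inequality gives $Ef_{A\cup B}\le Ef\le n^a$. Also $E(1/f_A)\le1$, so the Cauchy–Schwarz inequality gives $Ee^{\iota/2}\le n^{a/2}$.

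Let $\kappa=(2a+4)\log n\ge8$ and $|u|\le1/\kappa$. We have $\psi(y)\ge y^2/(2+y)$ for $y\ge0$, and $C\psi(y)\ge y^2e^{|y|/8}$ for $y<0$. Hence
$$y^2e^{|uy|}\le C\kappa\psi(y)\quad(y\le\kappa),\qquad y^2e^{|uy|}\le Ce^{y/2-\kappa/4}\quad(y>\kappa).$$
It follows that
$$Ee^{u\iota}\le1+uI+u^2E(\iota^2e^{|u\iota|})\le\exp\{uI+C\kappa u^2(I+1/n)\},$$
where we may take $C\ge1$. Chernoff's bound with $u=\pm\eta/(C\kappa)$ completes the proof. ∎

We need two consequences. First, fix an $(r,(1-\epsilon)\log p)$-closed set $A$. A union bound with $\eta=\epsilon/4$ and $x=|B|\log(sn)$ shows that the event
$$G=\{S(B\mid A)\le(1-\epsilon/2)|B|\log p\ \text{ for all }B\subset A^c,\ |B|\le r\}\tag{A.1}$$
has probability tending to one. This uses $(\log n)^2=o(\log p)$.

Second, there are at most $(2s)^m$ disjoint pairs with $|A\cup B|=m$. Take $x=(m+1)\log(2sn)$. With probability tending to one, all disjoint $A,B$ satisfy
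$$|S(B\mid A)-nI(B\mid A)|\le\frac\epsilon8nI(B\mid A)+C(|A\cup B|+1)(\log n)^2.\tag{A.2}$$

**Lemma 3.** *Let a $\sigma$-field $\mathcal F$ determine $\tilde\mu$, $J_A$, and a set of mutually independent predictors that contains $J$. Let $J'$ be a conditionally independent copy of $J$ given $\mathcal F$, and let $\vartheta$ be the probability that $J_{A^c}$ and $J'_{A^c}$ share an index. If $V=V(A)>0$, then $E\{1-L(\tilde\mu)/V\}_+\le\vartheta^{1/2}$.*

*Proof.* Let $\Delta_J(x)=\mu(x_J)-\mu_A(x_{J_A})$, so that $\|\Delta_J\|^2=V$. If no index is shared, then $\Delta_J(X)$ and $\Delta_{J'}(X)$ are independent and centered given $X_{J_A}$, and hence orthogonal.

Let $u$ be $\tilde\mu-\mu_A$ divided by its norm, with $u=0$ if the norm is zero or infinite. Then $L(\tilde\mu)\ge V-\langle u,\Delta_J\rangle^2$. Since $u$ is $\mathcal F$-measurable,
$$E(\langle u,\Delta_J\rangle^2\mid\mathcal F)\le\|E(\Delta_J\otimes\Delta_J\mid\mathcal F)\|_{\rm HS}=\{E(\langle\Delta_J,\Delta_{J'}\rangle^2\mid\mathcal F)\}^{1/2},$$
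where HS denotes the Hilbert–Schmidt norm. By Jensen's inequality, the right side has mean at most $V\vartheta^{1/2}$. ∎

### A.2 Proof of Theorem 1

*Step 1: reduction to independent columns.* Enlarge $J$ uniformly at random to an unordered set $\Pi$ of $N=\lfloor p^{1-\epsilon/4}\rfloor$ indices. Let $\Pi_0$ consist of the members with no neighbor in $\Pi$. Each sampled index has such a neighbor with probability at most $DN/p$. By the union bound and Markov's inequality, the event
$$\{J\subset\Pi_0,\ |\Pi_0|\ge N/2\}$$
has probability at least $1-(s+2)Dp^{-\epsilon/4}\to1$.

Under both $P$ and $Q_A$, condition on this event, on $\Pi$ and on $J_A$. All bounds below are uniform in the conditioning. The columns in $\Pi_0$ are independent. The tuple $J_{A^c}$ is uniform over the tuples $K$ of $|A^c|$ distinct members of $\Pi_0\setminus J_A$, a set of size $p'\ge N/3$.

The likelihood ratio $\Lambda$ of the data under $P$ with respect to $Q_A$ is therefore the average over $K$ of
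$$\Lambda_K=\prod_i\frac{f(O_i\mid Z_{iA},X_{iK})}{f_A(O_i\mid Z_{iA})},$$
where $X_{iK}$ fills the arguments in $A^c$.

*Step 2: the contribution of one tuple.* Fix $J$ and $K$, and let $B=\{j\in A^c:J_j\in K\}$. These columns may occupy the wrong arguments of $f$.

The other columns of $K$ are independent of all $(O_i,Z_i)$. Integrating them out turns each numerator into $g(O_i\mid Z_{i,A\cup B})$ for some conditional density $g$. The event $G$ in (A.1), with $r=\infty$, depends only on the $(O_i,Z_i)$. Hence
$$E_P(\Lambda_K1_G\mid J)=E_P\Big\{1_G\,e^{S(B\mid A)}\prod_i\frac{g(O_i\mid Z_{i,A\cup B})}{f_{A\cup B}(O_i\mid Z_{i,A\cup B})}\Big\}\le p^{(1-\epsilon/2)|B|},$$
because the product has mean at most one.

*Step 3: summation.* Write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0$ collects the tuples disjoint from $J$. The fraction of tuples with $|B|=m$ is at most $(s^2/p')^m$. Therefore
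$$E_P(\Lambda_01_G)\le1,\qquad E_P(\Lambda_11_G)\le\sum_{m\ge1}(3s^2p^{-\epsilon/4})^m\to0.$$
Since $E_P\Lambda^{-1}\le1$ and $P(G)\to1$, the nonnegative variable $(\Lambda+\Lambda^{-1}-2)1_G$ has mean tending to zero. Thus $\Lambda\to1$ in $P$-probability. The total variation distance equals $E_P(1-\Lambda^{-1})_+$, which proves (i).

The posterior probability of $K$ is proportional to $\Lambda_K$. In Lemma 3 we therefore have $\vartheta=E_P(\Lambda_1/\Lambda)$. This ratio is at most one and tends to zero in probability, which proves (ii). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

The closed neighborhoods of $J_1,\dots,J_s$ are disjoint with probability at least $1-s^2D^2/(p-1)$. Fix such a $J$, so that $Z_i\sim\nu^s$.

*Step 1: an upper bound on the criterion.* For a tuple $K$, let $B_K$ be the set of $j$ such that $K$ meets the closed neighborhood of $J_j$. Let $k_1$ count the members of $K$ in these neighborhoods, and let $k_0=|K|-k_1$. Then $|B_K|\le k_1$.

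By Assumption 1, $Z_{B_K^c}$ is independent of $(X_K,Z_{B_K})$. Hence $O$ has density $f_{B_K}$ given $(X_K,Z_{B_K})$.

Let $t=\epsilon/8$. For $x,y\ge0$,
$$x^{1-t}y^t\le(1-2t)x+2t\sqrt{xy}=(1-t)x+ty-t(\sqrt x-\sqrt y)^2 .$$
Thus $E(g/f_{B_K})^{1-t}\le\exp\{-th^2(g,K;B_K)\}$.

The weights $e^{-\ell(g)}(2p)^{-k_0}(2sD)^{-k_1}$ sum to at most one over $(g,K)$. By Markov's inequality, with probability at least $1-1/n$, all $(g,K)$ satisfy
$$(1-t)\sum_i\log\frac{g(O_i\mid X_{iK})}{f_{B_K}(O_i\mid Z_{iB_K})}\le-tnh^2(g,K;B_K)+\ell(g)+k_0\log(2p)+k_1\log(2sD)+\log n .$$
Divide by $1-t$, and use $(1-t)^{-1}\le1+\epsilon/7$ and $k_1\ge|B_K|$. For large $n$, we get
$$\mathrm{IC}(g,K)\le S(B_K)-\lambda_n|B_K|-tnh^2(g,K;B_K)-\frac\epsilon4k_0\log p+C(|B_K|+1)\log n.\tag{A.3}$$

*Step 2: a lower bound on the criterion.* Both terms on the left side of Assumption 3 are nonnegative. Apply Markov's inequality to $\prod_if_B/g_B$, with failure probability $(2sn)^{-|B|-1}$. With probability tending to one, all $B$ satisfy
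$$\mathrm{IC}(g_B,J_B)\ge S(B)-\lambda_n|B|-C\tau_n(|B|+1).\tag{A.4}$$

Assume (A.2)–(A.4), and put $B=B_{\hat K}$ and $\hat h^2=h^2(\hat g,\hat K;B)$. For every $B'$, the definition of $(\hat g,\hat K)$ gives
$$tn\hat h^2+S(B')-\lambda_n|B'|\le S(B)-\lambda_n|B|+C\tau_n(|B\cup B'|+1).\tag{A.5}$$

*Step 3: few predictors lie outside $A^+$.* By Lemma 1,
$$nI(B\setminus A^+\mid B\cap A^+)\le nI(B\setminus A^+\mid A^+)\le(1-\epsilon)|B\setminus A^+|\log p .$$
Take $B'=B\cap A^+$ in (A.5) and apply (A.2). This yields
$$\epsilon|B\setminus A^+|\log p\le C\tau_n(|B|+1).$$
Since $\tau_n=o(\log p)$, we have $|B\setminus A^+|\le(|B|+1)/2$ for large $n$. Hence $|B\cup A^+|\le2|A^+|+1$.

*Step 4: little information in $A^-$ is missed.* Put $\Gamma=nI(A^-\setminus B\mid B)$. By Lemma 1 and the maximizing property (2.2) of $A^-$,
$$\Gamma\ge nI(A^-\setminus B\mid A^-\cap B)\ge(1+\epsilon)|A^-\setminus B|\log p .$$
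Thus $\lambda_n|A^-\setminus B|\le(1-\epsilon/4)\Gamma$.

Now take $B'=B\cup A^-$, a subset of $B\cup A^+$. By (A.2) and Step 3, $S(B')-S(B)\ge(1-\epsilon/8)\Gamma-Cn\rho_n$. So (A.5) gives
$$\frac\epsilon8(n\hat h^2+\Gamma)\le Cn\rho_n .$$
The mean squared Hellinger distance between $f_{B'}$ and $f_B$ is at most their mean Kullback–Leibler divergence, which is $\Gamma/n$. The triangle inequality gives $h^2(\hat g,\hat K;B')\le C\rho_n$, the first assertion.

*Step 5: squared loss.* Let $M=n^b$, $\bar\mu=E([Y]\mid Z_{B'})$ and $\bar\pi=E(\delta\mid Z_{B'})$. Let $h(x)$ be the Hellinger distance between $\hat g$ and $f_{B'}$ at $x$. By Assumption 4 and the definition of $\hat\mu$,
$$\bar\pi\,|\bar\mu-\hat\mu|=\Big|\int\delta\,([y]-\hat\mu)(f_{B'}-\hat g)\,dq\Big|\le4Mh(x).$$
It follows that
$$\|\hat\mu-\mu_{B'}\|^2\le CM^4\rho_n+CM^2\Pr(\bar\pi<1/M)+CE(Y^21_{|Y|>M}).$$
Jensen's inequality gives $E\bar\pi^{-m}\le E\pi^{-m}$ for all $m\ge1$. Hence the last two terms are $O(1/n)$ by Assumption 4, uniformly in $B'$. Since $V(B')\le V(A^-)$, the triangle inequality proves (3.2).

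For Corollary 1, note that $(1-2\epsilon)(1+\epsilon)\le1-\epsilon$. So $A^-$ is $(\infty,(1-\epsilon)\log p)$-closed at the smaller sample size. Theorem 1 gives $L(\tilde\mu)\ge\{1-o_p(1)\}V(A^-)$, and (3.2) completes the proof. ∎

### A.4 Proof of Theorem 3

Put $A=A_r^+$ and $Q=Q_A$, and call the columns in $J_{A^c}$ *hidden*. Given $J$, delete all hidden columns except those in $J_B$, where $B\subset A^c$ and $|B|\le r$. The remaining data have likelihood ratio $e^{S(B\mid A)}$ with respect to $Q$. Every nonnegative function $H$ of these data and $J$ therefore satisfies
$$E_P(H1_G)\le p^{(1-\epsilon/2)|B|}E_QH.\tag{A.6}$$

*Part (ii).* We may let the search run for all $\lfloor n^a\rfloor$ rounds. Attach its independent randomization to the tuples in each round.

Suppose that the search retains a hidden column. Consider the first round in which it does so, and let $J_B$ be the hidden part of the winning tuple. Delete all other hidden columns. The winners up to and including that round remain available, and the remaining scores are unchanged. So the search on the reduced data retains all of $J_B$.

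Under $Q$, the columns in $J_B$ are exchangeable with the $p-s$ inactive columns. At most $rn^a$ columns are retained, so the last event has $Q$-probability at most $\{rn^a/(p-s)\}^{|B|}$. By (A.6), a hidden column is retained with probability at most
$$P(G^c)+\sum_{m=1}^r(2srn^ap^{-\epsilon/2})^m\to0.$$
If none is retained, then $\tilde\mu-\mu_A$ is orthogonal to $\mu-\mu_A$ or has infinite norm. In either case, $L(\tilde\mu)\ge V(A)$.

*Part (i).* By Lemma 2, with probability tending to one, $S(\{j\}\mid\emptyset)\le(1-\epsilon/2)\log p$ for all $j\notin A_0^+$. If column $J_j$ ranks among the first $n^a$, it still does after all other active columns are deleted. Apply the preceding change of measure to each $j\notin A_0^+$, with $A=\emptyset$ and $B=\{j\}$. The probability that one of these columns is retained is at most $o(1)+2sn^ap^{-\epsilon/2}$. Orthogonality then gives $L\ge V(A_0^+)$.

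*Part (iii).* Condition on $J_A$. Under $Q$, the other $p'=p-|A|$ columns are independent of each other and of $(O_i,Z_{iA})_{i\le n}$. The conditional Hoeffding decomposition gives $\tilde\mu=\sum_{|K|\le r}\phi_K$. Here $\phi_K$ involves, among those $p'$ columns, only the ones in $K$, and $E_Q\langle\phi_K,\phi_{K'}\rangle=0$ for $K\ne K'$.

For $B\subset A^c$, let $F_B$ be the sum of the $\phi_K$ with $K\cap J_{A^c}=J_B$. Under $Q$, the tuple $J_{A^c}$ is independent of the data, and $\Pr(J_B\subset K)\le(r/p')^{|B|}$. Hence
$$E_Q\|F_B\|^2\le n^a(r/p')^{|B|}.$$
The variable $F_B$ involves no hidden column outside $J_B$, so (A.6) applies to $\|F_B\|^2$. By Minkowski's inequality, for large $n$,
$$\{E_P(\|\tilde\mu-F_\emptyset\|^21_G)\}^{1/2}\le n^{a/2}\sum_{m=1}^r\big(s\sqrt{2r}\,p^{-\epsilon/4}\big)^m\le p^{-\epsilon/5}.$$
The same bound holds under $Q$ without $1_G$.

Under $Q$, continue to define $L$ with the target $\mu(x_J)$. Lemma 3 applies with $\vartheta\le s^2/p'$, and gives $L(\tilde\mu)\ge\{1-o_p(1)\}V(A)$. Thus the claimed inequality holds for $F_\emptyset$ under $Q$. The pair $(J,F_\emptyset)$ has the same law under $P$ and $Q$. So the inequality holds for $F_\emptyset$ under $P$, and therefore for $\tilde\mu$ under $P$. ∎

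### A.5 Proof of Theorem 4

Assume (A.2)–(A.4), and let $k=|A_r^+|$. For sets of size at most $k+r$, the additive remainders in these bounds are uniformly $o(\log p)$. Let $F$ denote a set of inactive indices. For $|B|\le k+r$,
$$\mathrm{IC}(J_B)=S(B)-\lambda_n|B|+o(\log p),\qquad \mathrm{IC}(J_B\cup F)\le\mathrm{IC}(J_B)-\frac\epsilon4|F|\log p+o(\log p).\tag{A.7}$$

We show by induction that the current set stays within $J_{A_r^+}$. Suppose that the next set is $J_{B_1\cup B_2}\cup F$, with $B_1\subset A_r^+$ and $B_2\cap A_r^+=\emptyset$. Then $|B_2|\le r$. Lemma 1 and (A.2) give
$$S(B_2\mid B_1)\le(1-\epsilon/2)|B_2|\log p+o(\log p).$$
By (A.7), $J_{B_1}$ has a strictly larger criterion than the chosen set, unless $B_2=F=\emptyset$. But $J_{B_1}$ is either the current set or an admissible enlargement of it. Hence $B_2=F=\emptyset$.

Let $J_B$ be the final set. For nonempty $B'\subset B^c$ with $|B'|\le r$, the stopping rule, (A.7) and (A.2) imply
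$$(1-\epsilon/8)\,nI(B'\mid B)\le\lambda_n|B'|+o(\log p).$$
So $B$ is $(r,(1+\epsilon)\log p)$-closed for large $n$, and $B\supset A_r^-$.

Comparing (A.3) and (A.4) at $B$ gives $h^2(\hat g,\hat K;B)\le C\tau_n(k+1)/n$. Step 5 of Section A.3 then gives the loss bound.

There are at most $k+1$ rounds, each examining at most $(p+1)^r$ sets. Each set has at most $(k+r)!$ orderings. Since $\sum_ge^{-\ell(g)}\le1$, it also has at most $e^{\tau_n(k+r+1)}$ admissible densities. The product of these four numbers is $p^{r+o(1)}$. ∎
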